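# Parameter Estimation of Switched Hammerstein Systems under Data-Dependent Switching: A Series Test

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how often a subsystem of a switched Hammerstein system must operate in order to be identified, when the switching law is observed but may react to the inputs and outputs. Let $k_t$ be the $t$th time the subsystem operates. The output is assumed to have bounded mean square, and the noise to be a martingale difference sequence with conditional densities at most $D(1+|x|)^{-4}$. A recursive instrumental variable algorithm is proposed and proved strongly consistent in two cases: i) when $\sum_t(t/k_t)^{2r}=\infty$, for polynomial nonlinearities of degree $r$ and a bounded i.i.d. input with bounded density; ii) when $\sum_t(t/k_t)^2=\infty$, for analytic basis functions and an explicit feedback input. For Gaussian noise, no estimator can improve either test. The first is exact in the worst case over systems, if the input density is bounded below near zero. The second is exact at every stable system with an autoregressive part, among all bounded inputs. An example shows that recursive least squares can fail where the proposed algorithm succeeds.

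## 1 Introduction

In many switched systems the active subsystem is chosen by a supervisor or a protection device that watches the signals of the plant. Each subsystem then receives a selected sample of the regressors, and an input that excites the plant as a whole need not excite that sample.

Zhang and Chen [1] apply the Recursive Least Squares (RLS) algorithm to each subsystem of a switched Hammerstein system. They treat the switching law as a fixed sequence, and for an i.i.d. input they give the squared error $O(\log t/t)$ after $t$ activations, however sparse these are. Switched least squares is also analyzed for deterministic switching in [2] and for Markov switching in [3]. Excitation conditions for switched systems are studied in [4, 5].

For data-dependent regressors, the basic result is that of Lai and Wei [6]: least squares is strongly consistent if the information matrix satisfies $\log\lambda_{\max}=o(\lambda_{\min})$, and it can fail when the two sides are comparable. The closest work to ours that we know is by Block, Simchowitz and Tedrake [8], who use anti-concentration of the regressors to recover the frequently visited modes of a piecewise affine system. In the linear case such an argument gives $\lambda_{\min}\gtrsim N^3/n^2$ for $N$ activations in $n$ steps. The sufficiency of the exponent $2/3$, up to logarithmic factors, is thus implicit there.

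Here we determine exactly which activation rates guarantee identifiability, and how much the choice of input can help. There are two cases.

i) For an i.i.d. input and polynomial nonlinearities of degree $r$, the test is $\sum_t(t/k_t)^{2r}=\infty$. With $N\asymp n^\alpha$, it reads $\alpha\ge 2r/(2r+1)$.

ii) For a feedback input that needs no knowledge of the parameters, the test is $\sum_t(t/k_t)^2=\infty$, that is, $\alpha\ge2/3$ for every $r$. If there is no autoregressive part, infinitely many activations suffice.

Sufficiency is proved under the assumptions of Section 4, and necessity for Gaussian noise in the sense of Theorem 3. The series may diverge arbitrarily slowly. The Lai–Wei condition does not reach that far, and neither does RLS, so a different algorithm is needed.

Our algorithm uses, as an instrument, the error in predicting one regressor from the others. Residual instruments appear in [9], sequentially constructed weights for adaptive data in [10, 11], and instruments filtered from the regressors in [12]. We generate the residuals by a normalized gradient recursion with no decreasing gain sequence, which removes the term $\log\lambda_{\max}$. The feedback input is related to the online experiment design of [13], where the input is chosen to avoid a kernel of the data matrix.

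Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 proves the two tests and their necessity. Section 5 contains the example for RLS, Section 6 concludes, and two proofs are placed in the Appendix.

## 2 Problem Formulation

There are $J\ge2$ subsystems with known orders $p\ge0$ and $q\ge1$. The nonlinearity of subsystem $j$ is $G_j=\sum_{l=1}^r c_l^{(j)}g_l$, where $g=[g_1\cdots g_r]^\tau$ is known. We use the regression form of the model in [1]:
$$
y_{k+1}=-\sum_{i=1}^p a_i^{(\lambda_k)}y_{k+1-i}+\sum_{i=1}^q b_i^{(\lambda_k)}G_{\lambda_k}(u_{k+1-i})+\xi_{k+1}
=\theta^{(\lambda_k)\tau}\varphi_k+\xi_{k+1} \tag{1}
$$
for $k\ge1$, with fixed initial values. Here
$$
\varphi_k=[\,y_k\cdots y_{k+1-p}\ \ g(u_k)^\tau\cdots g(u_{k+1-q})^\tau\,]^\tau\in\mathbb R^d,\qquad d=p+qr,
$$
and $\theta^{(j)}$ collects the numbers $-a_i^{(j)}$ and $b_i^{(j)}c_l^{(j)}$. Put $h=\max\{p,q\}$ and $R_k=1+\|\varphi_k\|$.

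The sequences $y_k,\xi_k,u_k,\lambda_k$ are adapted to a filtration $\{\mathscr F_k\}$, and $y_k,u_k,\lambda_k$ are observed.

**Remark 1** *Nothing else is assumed about the switching law. It may depend on the whole past, on the current $y_k$ and $u_k$, on the true parameters, and on additional randomness. The rule that generates it is unknown.*

Fix $j$ and write $\theta=\theta^{(j)}$. Let $k_1<k_2<\cdots$ be the times at which $\lambda_k=j$, and define
$$
H_\nu(n)=\sum_{t:\,k_t\le n}\Big(\frac t{k_t}\Big)^{2\nu},\qquad \nu=0,1,2,\dots
$$
In particular, $H_0(n)$ is the number of activations up to time $n$. The problem is to estimate $\theta$ under the weakest possible requirement on $\{k_t\}$.

## 3 Estimation Algorithm

We retain activations that are at least $h$ steps apart:
$$
n_0=1,\qquad n_s=\min\{k\ge n_{s-1}+h:\lambda_k=j\},\qquad x_s=\varphi_{n_s}\quad(s\ge1).
$$
Each coordinate $\theta_l$ is estimated by its own recursion. Let $e_l$ be the $l$th unit vector and $\Pi=I-e_le_l^\tau$. Starting from $\delta_0=e_l$, $S_0=1$, $Z_0=0$, set
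$$
w_s=\frac{\delta_{s-1}^\tau x_s}{\|\delta_{s-1}\|(1+\|x_s\|^2)},\qquad \delta_s=\delta_{s-1}-w_s\Pi x_s, \tag{2}
$$
$$
S_s=S_{s-1}+w_se_l^\tau x_s,\qquad Z_s=Z_{s-1}+w_sy_{n_s+1},\qquad \hat\theta_{s,l}=Z_s/S_s. \tag{3}
$$
We suppress the dependence of $\delta_s,w_s,S_s,Z_s$ on $(j,l)$. Let $\hat\theta(n)$ be the vector of estimates based on the retained times $n_s\le n$.

**Remark 2** *Since $e_l^\tau\delta_s=1$, we have $\|\delta_s\|\ge1$. Also $|w_s|\le1/2$, and $S_s\ge1$ by Lemma 1 below. Updating all $d$ coordinates takes $O(d^2)$ operations.*

## 4 Convergence Analysis

Both cases use the following assumptions.

**(A1)** Given $\mathscr F_k$, the noise $\xi_{k+1}$ has mean zero and a density bounded by $\psi(x)=D(1+|x|)^{-4}$, where $D$ is a constant.

**(A2)** $\sum_{k\le n}y_k^2=O(n)$ a.s.

**Remark 3** *(A1) covers Gaussian noise, and bounded martingale differences with uniformly bounded conditional densities. Call the system stable if the products of the companion matrices of its autoregressive parts decay exponentially, uniformly over switching sequences. This is an open condition, and it follows from (H5′) of [1]. Stability, (A1) and boundedness of $g(u_k)$ imply (A2).*

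Below, $c$ and $C$ are positive constants that may change from line to line. They are deterministic unless stated otherwise.

**Lemma 1** *Let $E_s=\sum_{i\le s}w_i^2(1+\|x_i\|^2)$. For any data,*
$$
\sum_{i\le s}w_ix_i=S_se_l-\delta_s,\qquad 2S_s\ge1+\|\delta_s\|^2+E_s. \tag{4}
$$

*Proof* The identity follows by summing (2) and (3). Next, $\delta_{s-1}^\tau\Pi x_s=\delta_{s-1}^\tau x_s-e_l^\tau x_s$ and $w_s\delta_{s-1}^\tau x_s\ge w_s^2(1+\|x_s\|^2)$. Hence
$$
\begin{aligned}
\|\delta_s\|^2-\|\delta_{s-1}\|^2&=2w_se_l^\tau x_s-2w_s\delta_{s-1}^\tau x_s+w_s^2\|\Pi x_s\|^2\\
&\le2(S_s-S_{s-1})-(E_s-E_{s-1}).
\end{aligned}
$$
Summing gives the inequality. ∎

The next bound is of a known type (cf. [14]). A proof is included in the Appendix.

**Lemma 2** *Assume (A1). Let $v_k$ be adapted with $|v_k|\le1$, and let $V_n=16+\sum_{k\le n}v_k^2$. Then $\sum_{k\le n}v_k\xi_{k+1}=O(\sqrt{V_n\log\log V_n})$ a.s.*

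**Lemma 3** *Under (A1),*
$$
|\hat\theta_{s,l}-\theta_l|^2=O\Big(\frac{\log\log(16+S_s)}{S_s}\Big)\quad a.s.
$$

*Proof* By (1) and (4),
$$
\hat\theta_{s,l}-\theta_l=\frac1{S_s}\Big(\sum_{i\le s}w_i\xi_{n_i+1}-\theta^\tau\delta_s\Big),
$$
where $\|\delta_s\|^2\le2S_s$ and $\sum_{i\le s}w_i^2\le2S_s$. Apply Lemma 2 with $v_k=w_i$ for $k=n_i$, $i\ge1$, and $v_k=0$ otherwise. ∎

It remains to bound $S_s$ from below. For an integer $\nu\ge1$, we say that **property $(P_\nu)$** holds if there is a Borel set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ such that:

- $(\delta_{s-1}/\|\delta_{s-1}\|,x_s)\in\Gamma$ at every retained time $n_s$, $s\ge1$;
- for every $k>h$, every $\mathscr F_{k-h}$-measurable unit vector $\delta$, and every $\mathscr F_{k-h}$-measurable $\varepsilon\in(0,1]$,

$$
P\{|\delta^\tau\varphi_k|\le\varepsilon^\nu R_k,\ (\delta,\varphi_k)\in\Gamma\mid\mathscr F_{k-h}\}\le C\varepsilon R_{k-h}^2. \tag{5}
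$$

Inequality (5) limits the supply of uninformative regressors from which the switching law can choose.

**Lemma 4** *Assume (A2), $(P_\nu)$, and that $g(u_k)$ is bounded. Then a.s. there is a path-dependent $c>0$ such that $S_s\ge cH_\nu(n)$ whenever $n_s\le n<n_{s+1}$.*

The proof is in the Appendix.

To verify (5), we enumerate the subsystems that may have generated the regressor, as in the *intrinsic switch* of [1]. Fix one of the $J^h$ values of the pattern $(\lambda_{k-h},\dots,\lambda_{k-1})$. Iterating (1) expresses $\varphi_k$ linearly through $\varphi_{k-h}$ and $\xi_{k-i},g(u_{k-i})$, $0\le i<h$. The columns multiplying $\xi_k,\dots,\xi_{k+1-p},g(u_k),\dots,g(u_{k+1-q})$ form an upper triangular matrix with unit diagonal.

Split a unit vector as $\delta=(\delta^y,\delta^u)\in\mathbb R^p\times\mathbb R^{qr}$. For the fixed pattern we obtain
$$
\delta^\tau\varphi_k=\mu+\sum_{i=0}^{h-1}\alpha_i\xi_{k-i}+\sum_{i=0}^{h-1}\gamma_i^\tau g(u_{k-i}), \tag{6}
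$$
where $\mu,\alpha_i,\gamma_i$ depend only on the pattern, $\delta$ and $\varphi_{k-h}$, and
$$
\max_i\{|\alpha_i|,\|\gamma_i\|\}\ge c,\qquad \max_i|\alpha_i|\ge c\|\delta^y\|. \tag{7}
$$
When $g(u_k)$ is bounded, we also have
$$
R_k\le CR_{k-h}\prod_{i=0}^{h-1}(1+|\xi_{k-i}|). \tag{8}
$$
Finally, for all $m\in\mathbb R$ and $\eta>0$,
$$
\int\mathbf 1\{|x-m|\le\eta(1+|x|)^2\}\,\psi(x)\,dx\le C\eta, \tag{9}
$$
because the region $2^i\le1+|x|<2^{i+1}$ contributes at most $8D\eta4^{-i}$.

### 4.1 Case I—An i.i.d. Input

**(A3)** $g_l(u)=u^l$ for $1\le l\le r$. The inputs are i.i.d. with a bounded density supported in a compact interval $\mathcal I$, and $u_{k+1}$ is independent of $\mathscr F_k\vee\sigma(\xi_{k+1})$.

**Lemma 5** *(A1) and (A3) imply $(P_r)$ with $\Gamma=\mathbb R^d\times\mathbb R^d$.*

*Proof* By (8), the event in (5) lies in the union, over all patterns, of the events that the right side of (6) has modulus at most
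$$
\eta=C\varepsilon^rR_{k-h}\prod_i(1+|\xi_{k-i}|).
$$
By successive conditioning, the law of $(\xi_{k-i},u_{k-i})_{0\le i<h}$ given $\mathscr F_{k-h}$ is dominated by the product of $h$ copies of $\psi(x)dx$ and $h$ copies of the input law. We bound each event under this product measure, using (7).

If some $|\alpha_i|\ge c$, integrate first over $\xi_{k-i}$ using (9), and then over the other variables. This gives $C\varepsilon^rR_{k-h}$.

Otherwise some $\|\gamma_i\|\ge c$. As a function of $u_{k-i}$, the right side of (6) is then a polynomial $f$ of degree at most $r$ with $\sup_{\mathcal I}|f|\ge c$. The Remez inequality [17] states that $\sup_{\mathcal I}|f|\le(4|\mathcal I|/|F|)^r\sup_F|f|$ for every $F\subset\mathcal I$ of positive measure. Thus $\{u\in\mathcal I:|f(u)|\le\eta\}$ has measure at most $C\eta^{1/r}$. Integrating over the other variables gives $C\varepsilon R_{k-h}^{1/r}$.

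Both bounds are at most $C\varepsilon R_{k-h}^2$. ∎

**Theorem 1** *Assume (A1)–(A3). For every adapted switching law, a.s. on the event $\{\sum_t(t/k_t)^{2r}=\infty\}$,*
$$
\|\hat\theta(n)-\theta\|^2=O\Big(\frac{\log\log H_r(n)}{H_r(n)}\Big)\longrightarrow0.
$$

*Proof* Apply Lemmas 3, 4 and 5 to each coordinate, noting that $x^{-1}\log\log(16+x)$ is decreasing. ∎

### 4.2 Case II—A Feedback Input

We now choose the input so that every time is favorable for every subsystem, whichever one the switching law activates.

**(A3′)** There is a finite set $\mathcal U$ of more than $Jdqr$ input levels in which no nontrivial linear combination of $1,g_1,\dots,g_r$ has more than $r$ zeros.

**Remark 4** *For monomials, any $Jdqr+1$ distinct levels will do. More generally, (A3′) can be met in any interval on which $1,g_1,\dots,g_r$ are analytic and linearly independent. Choose the levels one by one, avoiding finitely many null sets, so that any $r+1$ of the vectors $(1,g(u)^\tau)$ are independent.*

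For $f$ in the span of $1,g_1,\dots,g_r$, define the norm $\|f\|=\max_{\mathcal U}|f|$. Just before time $k$, the recursions (2) for all subsystems and coordinates hold $Jd$ vectors $\delta$. For each of them write $\delta^u=(\beta_0,\dots,\beta_{q-1})$ with $\beta_i\in\mathbb R^r$, and form
$$
f_{\delta,i}(u)=\beta_i^\tau g(u)+\sum_{m=i+1}^{q-1}\beta_m^\tau g(u_{k+i-m}),\qquad0\le i<q.
$$
The input is
$$
u_k\in\operatorname*{arg\,max}_{u\in\mathcal U}\ \min_{(\delta,i):\,f_{\delta,i}\ne0}\frac{|f_{\delta,i}(u)|}{\|f_{\delta,i}\|}, \tag{10}
$$
with ties resolved in favor of the smallest level.

**Lemma 6** *Under (A3′) and (10), there is $c_0\in(0,1]$ such that $|(\delta_{s-1}^u)^\tau x_s^u|\ge c_0\|\delta_{s-1}^u\|$ at every retained time $n_s$, $s\ge1$. Here $x_s^u$ denotes the last $qr$ coordinates of $x_s$.*

*Proof* Any $Jdq$ nonzero functions in the span have at most $Jdqr$ zeros in $\mathcal U$ altogether, so some level is a zero of none of them. By compactness of the unit sphere, the maximum in (10) is at least a constant $c>0$. By equivalence of norms, $\|\sigma+\beta^\tau g\|\ge c(|\sigma|+\|\beta\|)$ for all $\sigma\in\mathbb R$ and $\beta\in\mathbb R^r$.

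Let $k=n_s$. Since $n_s\ge n_{s-1}+q$, the vector $\delta_{s-1}$ was in force when $u_{k-q+1},\dots,u_k$ were chosen. Put $\sigma_q=0$ and $\sigma_i=\sum_{m\ge i}\beta_m^\tau g(u_{k-m})$. At time $k-i$, the function $f_{\delta_{s-1},i}$ was $\sigma_{i+1}+\beta_i^\tau g$, and its value at the chosen input was $\sigma_i$. Therefore
$$
|\sigma_i|\ge c_1(|\sigma_{i+1}|+\|\beta_i\|)
$$
for a constant $c_1\in(0,1]$. Iterating gives $|\sigma_0|\ge c_1^q\sum_i\|\beta_i\|$. ∎

**Lemma 7** *(A1), (A3′) and (10) imply $(P_1)$ with $\Gamma=\{(\delta,x):|(\delta^u)^\tau x^u|\ge c_0\|\delta^u\|\}$.*

*Proof* The first requirement is Lemma 6. On the event in (5), we have $c_0\|\delta^u\|\le\varepsilon R_k+\|\delta^y\|\|\varphi_k\|$. Since $\|\delta^u\|+\|\delta^y\|\ge1$, it follows that
$$
c_0\le(\varepsilon+\|\delta^y\|)R_k. \tag{11}
$$

If $\|\delta^y\|\le\varepsilon$, then (11) gives $R_k\ge c_0/(2\varepsilon)$. By (8) and Markov's inequality, this has conditional probability at most $C\varepsilon R_{k-h}$.

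If $\|\delta^y\|>\varepsilon$, then (11) gives $1/\|\delta^y\|\le2R_k/c_0$. The event therefore implies
$$
\frac{|\delta^\tau\varphi_k|}{\|\delta^y\|}\le C\varepsilon R_{k-h}^2\prod_i(1+|\xi_{k-i}|)^2.
$$
Take a union over the patterns and over the finitely many values of $(u_{k-h+1},\dots,u_k)$. For each choice, (6) and (7) show that the left side is the modulus of an affine function of the noises with some coefficient of modulus at least $c$. The conditional law of the noises is dominated by the product of $h$ copies of $\psi(x)dx$. Integrate over the noise with that coefficient using (9), and over the others using $\int(1+|x|)^2\psi(x)dx<\infty$. This gives $C\varepsilon R_{k-h}^2$. ∎

**Theorem 2** *Assume (A1), (A2), (A3′), and use the input (10). For every adapted switching law, a.s. on the event $\{\sum_t(t/k_t)^2=\infty\}$,*
$$
\|\hat\theta(n)-\theta\|^2=O\Big(\frac{\log\log H_1(n)}{H_1(n)}\Big)\longrightarrow0.
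$$
*If $p=0$, the same bound holds with $H_0$ in place of $H_1$, a.s. on the event that the subsystem operates infinitely often.*

*Proof* The first assertion follows from Lemmas 3, 4 and 7. If $p=0$, then $\delta=\delta^u$ and the regressors are bounded, so Lemma 6 gives $E_s\ge cs$. Each interval $[n_i,n_{i+1})$ contains at most $h$ activations. Hence $H_0(n)\le h(s+1)\le CS_s$ for $n<n_{s+1}$, and Lemma 3 applies. ∎

The same lemmas give a result for RLS.

**Corollary 1** *Let $\nu=r$ under the assumptions of Theorem 1, and $\nu=1$ under those of Theorem 2. The RLS estimate of $\theta$ has squared error $O(\log n/H_\nu(n))$ a.s. In particular, it converges to $\theta$ a.s. on the event $\{k_t=o(t^{1+1/(2\nu)})\}$.*

*Proof* Scale any nonzero $v\in\mathbb R^d$ so that a coordinate of largest modulus, say the $l$th, equals $1$. Then $\|v\|^2\le d$. For the $l$th recursion, (4) gives
$$
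S_s=\sum_{i\le s}w_iv^\tau x_i+v^\tau\delta_s\le\sqrt{2S_s}\,\Big(\sum_{i\le s}(v^\tau x_i)^2+\|v\|^2\Big)^{1/2}.
$$
By Lemma 4, the regularized information matrix of RLS therefore has $\lambda_{\min}\ge cH_\nu(n)$, with $c$ path-dependent. By (A2), $\lambda_{\max}=O(n)$.

For adapted regressors and martingale difference noise with a bounded conditional moment of order above $2$, the squared RLS error is $O(\log(e+\lambda_{\max})/\lambda_{\min})$ a.s. ([6]; Theorem 4.1 of [7]). This proves the bound. On the stated event, $\log k_t=O(\log t)$ and $H_\nu(k_t)/\log t\to\infty$. ∎

### 4.3 Necessity of the Two Tests

**Theorem 3** *Let the noise be i.i.d. $N(0,\sigma^2)$, $\sigma>0$. Consider a stable system and a second system in either of the following situations.*

*1) $\nu=r$. (A3) holds, the input density is bounded below near $0$, and $G_1(u)=u^r$. The second system has $b_q^{(1)}+\Delta$ in place of $b_q^{(1)}$, where $\Delta\ne0$.*

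*2) $\nu=1$ and $p\ge1$. The input follows any causal, possibly randomized rule for which $g(u_k)$ is bounded. The second system has $a_1^{(1)}-\Delta$ in place of $a_1^{(1)}$, where $\Delta\ne0$ is small enough to preserve stability.*

*Let $\{\kappa_t\}$ be an increasing sequence of positive integers with $\sum_t(t/\kappa_t)^{2\nu}<\infty$. Then there is a switching law, given by the same function of the data for both systems, such that*

- *under both systems, subsystem 1 satisfies $k_t\le\kappa_t$ for all large $t$ a.s.;*
- *no estimator of $\theta^{(1)}$ is consistent in probability under both systems.*

*Proof* Put $\rho_m=2^m/\kappa_{2^m}$. Since $t/\kappa_t\ge\rho_m/2$ for $2^{m-1}<t\le2^m$, we have $\sum_m2^m\rho_m^{2\nu}<\infty$. Choose positive $L_m\to\infty$ with $\sum_m2^m(L_m\rho_m)^{2\nu}<\infty$, and set
$$
\varepsilon_t=\sup\{L_m\rho_m:2^{m+1}>t\}.
$$
This sequence is nonincreasing. Bounding the supremum of the powers by their sum, and using $t/\kappa_t\le2\rho_m$ for $2^m\le t<2^{m+1}$, we get
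$$
\sum_t\varepsilon_t^{2\nu}<\infty,\qquad t/\kappa_t=o(\varepsilon_t). \tag{12}
$$

Let $\chi_k=u_{k+1-q}$ in situation 1), and $\chi_k=y_k$ in situation 2). When subsystem 1 has operated $t-1$ times before time $k$, set $\lambda_k=1$ if $|\chi_k|\le\varepsilon_t$. At all other times, use subsystems $2,\dots,J$ in rotation.

Let $\pi_k$ be the conditional probability of $\{\lambda_k=1\}$, given $\sigma(u_i:i\le k-q)$ in situation 1) and given $\mathscr F_{k-1}$ in situation 2). While the $t$th activation is awaited, $\pi_k\ge c_k\varepsilon_t$, where $c_k\ge0$ and $\liminf_n n^{-1}\sum_{k\le n}c_k>0$ a.s. In situation 1), $c_k$ can be taken constant for $k\ge q$. In situation 2), stability gives $\sum_{k\le n}\|\varphi_k\|^2=O(n)$. The conditional mean of $y_k$ is therefore bounded by a path-dependent constant at no fewer than half of the times $k\le n$, and at those times the Gaussian density is bounded below on $[-\varepsilon_1,\varepsilon_1]$.

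Lévy's extension of the Borel–Cantelli lemma [16] says that the number of activations and $\sum_k\pi_k$ are a.s. finite together, and that their partial sums are asymptotically equal when infinite. Hence there are infinitely many activations, and
$$
t\sim\sum_{k\le k_t}\pi_k\ge c\,\varepsilon_tk_t
$$
for large $t$, with $c>0$ path-dependent. By (12), $k_t=o(\kappa_t)$. This holds under both systems.

The second system adds $D_k=\Delta\chi_k^\nu\mathbf 1\{\lambda_k=1\}$ to the conditional mean of $y_{k+1}$. On every path, $\sum_kD_k^2\le B:=\Delta^2\sum_t\varepsilon_t^{2\nu}$. Let $P$ and $P'$ be the two laws. The input and switching rules are the same under both, so the likelihood ratio of the data through $y_{n+1}$ is
$$
\Lambda_n=\exp\Big\{\sigma^{-2}\sum_{k\le n}\big(D_k\xi_{k+1}-D_k^2/2\big)\Big\}.
$$
Now $\Lambda_n^2\exp\{-\sigma^{-2}\sum_{k\le n}D_k^2\}$ has mean one under $P$, so $E\Lambda_n^2\le e^{B/\sigma^2}$. Thus $P'(F)^2\le e^{B/\sigma^2}P(F)$ for every event $F$ determined by finitely many observations. An estimator that converges in $P$-probability to a constant converges in $P'$-probability to the same constant. ∎

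**Remark 5** *If instead $\sum_t(t/\kappa_t)^{2\nu}=\infty$, then $k_t\le\kappa_t$ for all large $t$ forces $H_\nu(n)\to\infty$. Theorems 1–3 therefore leave no gap, not even a logarithmic one. For the cubic basis and the uniform input on $[-2,2]$ used in the simulation of [1], the critical order of the number of activations is $n^{6/7}$. The input (10) lowers it to $n^{2/3}$.*

## 5 An Example

We show that RLS cannot replace (2)–(3) in Theorem 1. The construction adapts the counterexample of Lai and Wei [6], with the regressors now selected by the switching law.

Take $p=q=r=1$, $J=2$, and
$$
y_{k+1}=0\cdot y_k+\lambda_ku_k+\xi_{k+1}, \tag{13}
$$
where the inputs are uniform on $[1,2]$, the noises are $N(0,1)$, and all are independent. Thus $\theta^{(1)}=(0,1)^\tau$, and (A1)–(A3) hold.

**Theorem 4** *For System (13), fix any initial estimate and any initial matrix $P_0=\varrho^{-1}I$, $\varrho>0$, for RLS. There is an adapted switching law under which, a.s., subsystem 1 has $k_t=O(t^{3/2})$ and $\hat\theta(n)\to\theta^{(1)}$, while the first coordinate of its RLS estimate has a positive lower limit.*

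*Proof* Write $Y_i=y_{k_i}$, $U_i=u_{k_i}$ and $\zeta_i=y_{k_i+1}-U_i=\xi_{k_i+1}$. Let $(\tilde\theta_1,\tilde\theta_2)$ be the initial error of RLS, and define
$$
A_t=\varrho+\sum_{i\le t}U_i^2,\qquad X_t=\frac{\sum_{i\le t}U_iY_i}{A_t},\qquad m_t=\frac{\varrho\tilde\theta_2+\sum_{i\le t}U_i\zeta_i}{A_t},
$$
$$
\omega_i=A_{i-1}/A_i,\qquad f_i=Y_i-X_{i-1}U_i,\qquad \mu_i=-m_{i-1}U_i.
$$
Eliminating the second coordinate from the normal equations, the first coordinate of the RLS estimate is
$$
\frac{\varrho\tilde\theta_1+\sum_{i\le t}Y_i\zeta_i-A_tX_tm_t}{\varrho+\sum_{i\le t}Y_i^2-A_tX_t^2}
=\frac{\varrho\tilde\theta_1+\sum_{i\le t}\omega_if_i(\zeta_i+\mu_i)}{\varrho+\sum_{i\le t}\omega_if_i^2}. \tag{14}
$$
The equality follows by taking increments of the numerator and the denominator.

Let $k_0=0$, and let $k_i$ be the first $k\ge k_{i-1}+2$ at which
$$
\operatorname{sgn}(-m_{i-1})\big(y_k-X_{i-1}u_k+m_{i-1}u_k\big)\in[0,i^{-1/2}],
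$$
where $\operatorname{sgn}0=1$. Use subsystem 2 at all other times. Then
$$
f_i\mu_i\ge\mu_i^2,\qquad f_i^2\le2\mu_i^2+2/i. \tag{15}
$$

At each eligible time, the conditional probability of activation is at least $c_ii^{-1/2}$. Here $c_i>0$ depends only on $|X_{i-1}|+|m_{i-1}|$, and is bounded below when this quantity is bounded. Thus all $k_i$ are finite, and the $\zeta_i$ are i.i.d. $N(0,1)$.

Since $A_t\asymp t$, Lemma 2 gives $A_tm_t^2=O(\log\log t)$. Hence $f_i=O(i^{-1/3})$, and the increments $X_i-X_{i-1}=U_if_i/A_i$ are summable. It follows that $\inf_ic_i>0$ a.s. In the rest of the proof, $c>0$ is path-dependent. There are $k_t-t$ eligible times up to $k_t$, so Lévy's lemma gives $t\ge ct^{-1/2}(k_t-t)$. Thus $k_t=O(t^{3/2})$, the series $\sum_t(t/k_t)^2$ diverges, and Theorem 1 gives $\hat\theta(n)\to\theta^{(1)}$.

Put $T_t=\sum_{i\le t}\omega_i\mu_i^2$. Summing the increments of $A_tm_t^2$ yields
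$$
T_t+2\sum_{i\le t}\omega_i\mu_i\zeta_i=A_0m_0^2-A_tm_t^2+\sum_{i\le t}\frac{U_i^2\zeta_i^2}{A_i}.
$$
By the strong law and summation by parts, the last sum is at least $c\log t$ for large $t$. A locally square integrable martingale $M$ satisfies $M_t=o(\langle M\rangle_t)+O(1)$ a.s. [16], so the sum on the left is $o(T_t)+O(1)$. Therefore $T_t\ge c\log t$ for large $t$.

By (15), the denominator of (14) is $O(T_t)$. Consequently $\sum_{i\le t}\omega_if_i\zeta_i=o(T_t)$, and the numerator is at least $(1-o(1))T_t$. The ratio has a positive lower limit. ∎

**Remark 6** *For $r=1$, the $o$ in Corollary 1 thus cannot be replaced by $O$.*

## 6 Concluding Remarks

Under the assumptions above, identifiability under data-dependent switching is governed by the series $\sum_t(t/k_t)^{2\nu}$. An i.i.d. input gives $\nu=r$. Feedback gives $\nu=1$, which no bounded input can improve when the noise is Gaussian and $p\ge1$.

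Two questions remain. The necessity of $\nu=r$ is a worst-case statement, and an estimator that exploits the product form of $b_ic_l$ may do better at particular systems. The necessity of $\nu=1$ uses the ability of the noise to bring the output near zero. It would be useful to know how the test changes when the input is strong enough to prevent this.

## 7 Appendix

*Proof of Lemma 2* Put $M_n=\sum_{k\le n}v_k\xi_{k+1}$, $\sigma_k^2=E[\xi_{k+1}^2\mid\mathscr F_k]$, and $Q_n=\sum_{k\le n}v_k^2(\xi_{k+1}^2+\sigma_k^2)$.

By (A1), the conditional moments of order $5/2$ are bounded. Also,
$$
\sum_k(v_k^2/V_k)^{5/4}\le\sum_kv_k^2/V_k^{5/4}<\infty.
$$
Chow's theorem [16] states that a series of martingale differences converges a.s. where its conditional absolute moments of some order in $[1,2]$ are summable. Hence $\sum_kv_k^2(\xi_{k+1}^2-\sigma_k^2)/V_k$ converges, and summation by parts gives $Q_n=O(V_n)$ a.s.

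The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows, as in [15], that $\exp(aM_n-a^2Q_n/2)$ is a supermartingale for every real $a$. Its exponent ever exceeds $2\log m$ with probability at most $m^{-2}$. Take $a=\pm(2^{-m}\log m)^{1/2}$ and apply the Borel–Cantelli lemma. Almost surely there is $m_0$ such that, for all $m\ge m_0$ and all $n$,
$$
|M_n|\le\sqrt{2^m\log m}\,\big(2+2^{-m-1}Q_n\big).
$$
Choose $m=\max\{m_0,\lceil\log_2V_n\rceil\}$. ∎

*Proof of Lemma 4* Put $K_s=\sum_{i=1}^s(i/n_i)^{2\nu}$. We first compare $K_s$ with $H_\nu$. By induction, $n_i\le k_{ih+1}$. If $i\ge1$ and $ih<t\le(i+1)h$, then $n_i\le k_t$ and $t/k_t\le2hi/n_i$. Therefore
$$
H_\nu(n)\le h+h(2h)^{2\nu}K_s\qquad(n<n_{s+1}). \tag{16}
$$

For $k>h$, let $s(k)=\#\{i\ge1:n_i\le k-h\}$. Fix a rational $\eta\in(0,1]$ and define
$$
\bar\delta_k=\frac{\delta_{s(k)}}{\|\delta_{s(k)}\|},\qquad \varepsilon_k=\eta\,\frac{s(k)+1}k\in(0,1].
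$$
Both are $\mathscr F_{k-h}$-measurable. Let $B_k$ be the event in (5) for $\bar\delta_k$ and $\varepsilon_k$, and put $W_k=\varepsilon_k^{2\nu}\mathbf 1_{B_k}$.

At $k=n_i$ we have $s(k)=i-1$, $\varepsilon_k=\eta i/n_i$, and $(\bar\delta_k,\varphi_k)\in\Gamma$. Hence
$$
w_i^2(1+\|x_i\|^2)\ge\frac{(\bar\delta_k^\tau\varphi_k)^2}{R_k^2}\ge\varepsilon_k^{2\nu}-W_k.
$$
We sum over $i\le s$ and enlarge the sum of the $W_k$ to all times:
$$
E_s\ge\eta^{2\nu}K_s-\sum_{h<k\le n_s}W_k. \tag{17}
$$

Since $0\le W_k\le1$ and $e^x\le1+2x$ on $[0,1]$, the process $\exp\{\sum(W_k-2E[W_k\mid\mathscr F_{k-h}])\}$, taken along any residue class modulo $h$, is a nonnegative supermartingale. It is therefore bounded a.s. Adding the $h$ classes and using (5), we obtain
$$
\sum_{h<k\le n_s}W_k\le C\eta^{2\nu+1}\sum_{h<k\le n_s}\frac{(s(k)+1)^{2\nu+1}}{k^{2\nu+1}}R_{k-h}^2+O(1). \tag{18}
$$
This holds a.s. for all rational $\eta$ simultaneously, with the $O(1)$ term depending on $\eta$ and the path.

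By (A2), $\sum_{k\le n}R_k^2=O(n)$. Summing over dyadic blocks gives an a.s. finite $L$, independent of $\eta$, such that
$$
\sum_{k\ge n,\ k>h}R_{k-h}^2k^{-2\nu-1}\le Ln^{-2\nu}\qquad(n\ge1).
$$
Moreover, $(s(k)+1)^{2\nu+1}\le1+C\sum_{i\ge1:\,n_i\le k}i^{2\nu}$. Exchanging the order of summation bounds the sum on the right of (18) by $CL(1+K_s)$. With (17), this gives
$$
E_s\ge\eta^{2\nu}(1-CL\eta)K_s-O(1).
$$
On each path, choose a rational $\eta$ with $CL\eta\le1/2$. Since $S_s\ge1+E_s/2$ and $E_s\ge0$, we get $S_s\ge c(1+K_s)$ for a path-dependent $c>0$. Together with (16), this proves the lemma. ∎
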